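# Lipschitz Constants and Exact Collapse of Random Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He initialization keeps the gradient of a ReLU network from exploding at any fixed input. We ask whether the gradient can still grow exponentially with depth at the worst input. This has been ruled out for networks that are very wide relative to their input dimension and depth. We rule it out without either restriction. For a Gaussian network of width $n$ with zero biases, we show that with high probability, at all depths $L$ simultaneously, the Lipschitz constant is within a factor $\exp(\operatorname{polylog}\min\{L,n\})$ of the output norm at a single input. We also determine, up to logarithmic factors, the depth at which further layers become exactly linear. After $n\operatorname{polylog} n$ layers, every unit is active on all inputs or inactive on all inputs, whatever the input dimension. Both results come from the observation that most units keep their state on a small domain, so that many layers can be replaced there by one matrix.

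## 1 Introduction

Deep Neural Networks (DNNs) with Rectified Linear Units (ReLUs) are usually trained from the random initialization of He et al. [1]. Its variance preserves the mean square of the signal and of the gradient at each fixed input. Robustness, however, depends on all inputs, including those chosen after the weights are known.

**Definition 1 (Lipschitz Constant).** The Lipschitz constant of a network $h$ is $\operatorname{Lip}(h)=\sup_{x\ne y}|h(x)-h(y)|/|x-y|$, where $|\cdot|$ is the Euclidean norm.

Our question is the following: *does the Lipschitz constant of a randomly initialized DNN grow exponentially with its depth?* The general upper bound of Geuchen et al. [2] has such a factor, and the results that avoid it concern wide networks [3, 4]. To our knowledge, the question is open even when all layers are $n\times n$. In that case the product of the spectral norms gives roughly $(2\sqrt2)^L$.

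Our main result answers the question in the negative. The ratio between the Lipschitz constant and the output norm at one input is at most quasi-polynomial in the depth. It also stays bounded as the depth tends to infinity, for a structural reason that the next definition captures.

**Definition 2 (Collapse Depth).** A unit is *stable* on a domain if its pre-activation does not take both a positive and a negative value there. The *collapse depth* of an infinitely deep network is the index of the last layer with a unit that is not stable on the whole input space.

Our second result is that the collapse depth equals the width, up to logarithmic factors.

We build on an idea of Kumar, Serra and Ramalingam [5]. They observe that units become stable as the domain shrinks, and that stable layers can be merged into a single linear map. They use this to compress a given network. In a random network, the merged map is close to a matrix of low rank. We exploit this repeatedly to show that the image of the *entire* input space has a small cover.

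## 2 Related Work

The gradient of a random ReLU network at a fixed input is well understood. Hanin and Nica [6] reduce it to a product of matrices with independent masks, by a sign symmetry that we also use. Pennington et al. [7] compute the limiting Jacobian spectrum, whose largest singular value is of order $\sqrt L$. Some growth of the Lipschitz constant is therefore unavoidable.

Bounds that hold uniformly over inputs appear in [2, 3, 4]. For wide networks with scalar output, the estimates of Dirksen et al. [4] are more precise than ours. Our concern is the regime in which the input dimension or the depth is comparable to the width, or larger.

Angles between fixed inputs are known to shrink with depth [3, 8], and finite batches lose rank [9]. These facts do not imply that a unit is stable on a continuum of inputs. Lu et al. [10] and Rister and Rubin [11] study the related event that a network is identically zero.

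Several tools are borrowed. Hanin and Rolnick [12] count activation regions through their vertices with the co-area formula, and Özkan and Hirsch [13] develop Kac–Rice formulas for Gaussian networks. Volume distortion is computed in [14]. Combining a fractional moment with a shift of the environment is a method from disordered systems [15]. The union bound over sparse changes of an activation pattern follows Allen-Zhu et al. [16].

## 3 Notations and Preliminaries

For $x\in\mathbb R^n$, let
$$h^0(x)=x,\qquad h^l(x)=\big(W^lh^{l-1}(x)\big)_+,\qquad W^l=\sqrt{2/n}\,G^l .$$
The $G^l$ are independent $n\times n$ standard Gaussian matrices, and $w_i$ denotes the row of $G^l$ that belongs to unit $i$. Other input dimensions are treated in Section 6.1.

We write $\hat u=u/|u|$. An input is *alive* at layer $l$ if $h^l(x)\ne0$. The set of directions that reach layer $l$ is
$$X_l=\{\hat h^l(x): x \text{ is alive at layer } l\}.$$

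The letters $c,C$ denote positive absolute constants, which may change between occurrences. "Large" means larger than an absolute constant. Whenever a scale $T\le n$ is fixed, we write $\nu=n/T$. The closed Euclidean ball is $B(y,r)$, and all nets are chosen measurably.

**Activation patterns.** The pattern $S$ of an input is the set of units with positive pre-activation. Any set $S$ of units defines diagonal $0/1$ masks $D^l$ and *pattern matrices* $J^l=D^lW^l\cdots D^1W^1$. As in [5], it also turns the pre-activation of each unit $i$ into a linear form $g_i^S$. On a convex domain, $\operatorname{Lip}(h^l)$ is at most the largest $\|J^l\|$ among the patterns that occur there.

## 4 Covering the Image of a Deep Network

A cover of the sphere by small balls has logarithmic size at least of order $n$. Passing through $T$ layers reduces this by a factor of almost $T$.

**Theorem 1.** *Let $T\le n$ be large. With probability at least $1-\exp(-\nu\log^2T)$, the set $X_T$ is covered by at most $\exp(\nu\log^{44}T)$ balls of radius $T^{-300}$ centered at unit vectors.*

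The proof has three steps.

1. A fixed input approaches a reference input. Near the reference, the network is almost a linear map of low rank, so the input can be tracked to high precision by a short list of points.
2. All inputs in a small ball are shadowed by a few vertices of its linear regions. The tracking statement therefore extends to the whole ball.
3. The short list replaces the current cover, and the argument is repeated.

The proof is completed in Appendix D.

## 5 Exact Collapse

**Theorem 2.** *For $n\ge2$, with probability at least $1-C/n$, the collapse depth lies between $n/\log^2n$ and $Cn\log^{45}n$.*

On this event, the layers after the collapse depth act linearly on everything that reaches them. The transformation of [5] thus turns a random network of any depth into an equivalent one with $O(n\log^{45}n)$ hidden layers and a linear output. The proof is in Appendix E.

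## 6 The Lipschitz Constant at Every Depth

**Theorem 3.** *Fix a unit vector $x_0\in\mathbb R^n$. With probability at least $1-C/n$, for all $L\ge1$ simultaneously,*
$$|h^L(x_0)|\;\le\;\operatorname{Lip}(h^L)\;\le\;\exp\!\big(C\log^{C}(2\min\{L,n\})\big)\,|h^L(x_0)|.$$

The quantity $|h^L(x_0)|^2$ is a nonnegative martingale with mean one. With probability at least $1-\delta$, it never exceeds $1/\delta$. Hence the Lipschitz constant itself is at most quasi-polynomial in $\min\{L,n\}$. The proof is in Appendix F.

### 6.1 Other Input Dimensions and Dead Networks

Prepend a layer $x\mapsto(W^0x)_+$, where $W^0$ is any nonzero $n\times n_0$ matrix independent of the other layers. Its image lies in $\mathbb R^n$, so the upper bound of Theorem 2 still holds.

Let $x_0$ be a top right singular vector of $W^0$, signed so that $|(W^0x_0)_+|\ge\|W^0\|/\sqrt2$. Applying Theorem 3 to the direction of $(W^0x_0)_+$ gives the same conclusion for the extended network, with an extra factor $\sqrt2$. Neither bound depends on $n_0$.

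Theorem 3 also shows that, with high probability, the whole network dies exactly when $x_0$ does. Therefore
$$\sup_L\big|\,\mathbb P(h^L\not\equiv0)-(1-2^{-n})^L\big|\le C/n .$$
Rister and Rubin [11] argue for convergence to this formula under an unproved assumption on output variances. In the present model no such assumption is needed.

## 7 Discussion

We have shown that He initialization prevents exponential growth of gradients at all inputs at once, with no condition relating width, depth and input dimension. We have also located the depth at which the layers become exactly linear.

The powers of the logarithms are large and have not been optimized, so the results are asymptotic. We do not determine whether the ratio in Theorem 3 is polynomial in $\min\{L,n\}$. The proofs use Gaussian weights, equal hidden widths and zero biases, and they say nothing about trained networks.

# Appendix

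The appendix is divided as follows.

- Appendix A: Gaussian estimates.
- Appendix B: Vertices of linear regions that shadow a small ball.
- Appendix C: Tracking one input with local linear maps.
- Appendices D, E and F: Proofs of Theorems 1, 2 and 3.

Throughout, $n$ is large. For bounded $n$, Theorems 2 and 3 hold by the choice of $C$.

## A Gaussian Estimates

Let $g$ denote a standard Gaussian vector. If nonzero vectors $u,v$ have angle $\theta$, then the arc-cosine formula [8] and direct expansion give
$$2\,\mathbb E\big((g\cdot u)_+-(g\cdot v)_+\big)^2=|u-v|^2-\tfrac2\pi|u||v|(\sin\theta-\theta\cos\theta),\tag{1}$$
$$|\hat u-\hat v|^2=\frac{|u-v|^2-(|u|-|v|)^2}{|u||v|}.\tag{2}$$
On $[0,\pi]$ we have $c\theta^3\le\sin\theta-\theta\cos\theta\le\theta^3$.

We also use *sign symmetry*: for $u\neq0$, the indicator $\mathbf 1\{g\cdot u>0\}$ is a fair coin independent of $gg^\top$.

Fix $\eta=1/200$ and a large integer $\sigma$. Consider a law on at most $2\sigma$ layers under which the rows of each layer are independent given the past. We call it *admissible* if the rows are conditionally standard Gaussian, apart from at most $n/\sigma$ prescribed rows in total. Each exceptional row has the form $\zeta u+g'$, where $u$ is a unit vector determined by the past, $|\zeta|\le1$, and $g'$ is standard Gaussian on $u^\perp$.

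**Lemma 1.** *Under an admissible law, let $f_l$ be functions determined by the past such that $|f_l(w)|\le\sum_{j=1}^3(w\cdot a_{lj})^2$, where $|a_{lj}|\le10$. Set*
$$\Delta_l=\frac2n\sum_{i\text{ in layer }l}f_l(w_i)-2\,\mathbb E_gf_l(g).$$
*Except with probability $C\sigma^2e^{-cn/\sigma}$, every $|\Delta_l|$ is at most $\eta/\sqrt\sigma$, and every sum of consecutive $\Delta_l$ has absolute value at most $\eta$.*

*Proof.* The summands are conditionally subexponential with an absolute constant. The exceptional rows change the conditional means by at most $C/\sigma$ in total. After centering, apply Bernstein's martingale inequality to each layer and to each interval of layers. ∎

When we use Lemma 1 in an induction, we set $f_l=0$ from the first layer at which the induction hypothesis fails.

**Lemma 2.** *Let $J$ be the pattern matrix of a fixed input over $\tau\le n$ layers, and let $0<\rho\le1/(2\tau)$. Then $J\,B(0,1)$ has a $\rho$-net of expected size at most $\exp\big(C(n/\tau)\log^2(1/\rho)\big)$.*

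*Proof.* Discard the singular values $s_j\le\rho/2$, and cover the remaining ellipsoid at radius $\rho/2$. The volume argument gives at most
$$\prod_{s_j>\rho/2}\frac{6s_j}{\rho}\le\det(\mathrm{Id}+\lambda J^\top J)$$
points, where $\lambda=12/\rho^2$.

Let $K\sim\operatorname{Bin}(n,1/2)$. By sign symmetry, one layer multiplies an expected squared $k$-volume by at most
$$(2/n)^k\,\mathbb E[K(K-1)\cdots(K-k+1)]=\prod_{j<k}(1-j/n)\le e^{-k(k-1)/(2n)}.$$
Expand the determinant in principal minors and use $\binom nk\le\tau^ke^{n/\tau}$. Its expectation is at most
$$e^{n/\tau}\sum_{k\ge0}(\lambda\tau)^ke^{-k(k-1)\tau/(2n)}\le2e^{n/\tau}\max_{k\ge0}\,(4\lambda\tau)^ke^{-k^2\tau/(2n)}.$$
Maximizing the quadratic exponent proves the claim. ∎

## B Vertices of Linear Regions

Fix a large $T\le n$, a horizon $1\le U\le T^2$, a precision $R\le T^{-100}$ and a unit vector $y$. We study the ball $B(y,R^3)$.

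**Probes.** Add $M=\lceil n/R^2\rceil$ units to each of the layers $2,\dots,U+1$. They have independent standard Gaussian rows and no outgoing weights, and we call them *probes*. In this appendix, a unit is either a probe or a real unit of layers $1,\dots,U$. There are at most $3nT^2/R^2$ units.

**Polytopes.** The radial projection of the ball to $y+y^\perp$ lies within $2R^3$ of $y$. Split $y^\perp$ into $b=\lceil(n-1)/T\rceil\le2\nu$ orthogonal blocks of dimension at most $T$.

For positive integers $d_1,\dots,d_b$ with sum at most $2b$, take in block $j$ a centered regular simplex of inradius $2R^3d_j/\sqrt b$. Translate the product of these simplices by $y$. This defines at most $4^b$ polytopes. Rounding up the block norms of a vector shows that they cover the projected ball.

The $j$th simplex has edges of length at most $4TR^3d_j/\sqrt b$, and at most $(T+1)^{k+1}$ faces of dimension $k$. By the multinomial theorem, the $k$-faces of one polytope have total volume at most $(T+1)^b(16T^2R^3\sqrt b)^k/k!$. Summing over all faces $\Phi$ and all sets $I$ of $\dim\Phi$ units gives
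$$\sum_{\Phi,I}\operatorname{vol}(\Phi)(2\sqrt n)^{|I|}\le(4T+4)^b\sum_k\frac{(96T^4Rn^2)^k}{(k!)^2}\le T^{C\nu}.\tag{3}$$
Here we used $\sum_kz^k/(k!)^2\le e^{2\sqrt z}$. A point has volume one.

**Witnesses.** A *witness of type* $(\Phi,I)$, where $|I|=\dim\Phi$, is a point $x$ in the relative interior of $\Phi$ such that:

- $x$ is alive at layer $U$;
- the units with zero pre-activation at $x$ are exactly those in $I$;
- for the pattern $S_0$ of $x$, the forms $(g_i^{S_0})_{i\in I}$ are independent on the tangent space of $\Phi$.

**Lemma 3.** *Except with probability $e^{-nT}$, every $u\in B(y,R^3)$ that is alive at layer $U$ has a witness $x$ with $|\hat h^l(u)-\hat h^l(x)|\le R$ for $1\le l\le U$.*

*Proof.* Almost surely, at most $k$ units vanish at any point of a $k$-face that is alive at layer $U$. To see this, fix a pattern and $k+1$ units. Where all layer outputs are nonzero, the derivative of these $k+1$ forms with respect to their incoming rows is triangular and has full rank. Their common zero set in (weights, point) is then a manifold of dimension smaller than the number of weights. Its projection to the weights is null.

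Rescale $u$ into one of the polytopes, and let $S$ be its pattern. Intersect that polytope with the constraints $g_i^S\ge0$ for $i\in S$ and $g_i^S\le0$ for $i\notin S$. The network is linear on the intersection. Some real unit of layer $U$ is positive at $u$, so it is positive at a vertex $x$ of the intersection.

Suppose that $x$ lies in the relative interior of a $k$-face $\Phi$. The forms vanishing at $x$ have rank $k$ on the tangent space of $\Phi$. By the first paragraph, they form a set $I$ of exactly $k$ units. Since $S_0\subseteq S\subseteq S_0\cup I$, passing from $(g_i^S)_{i\in I}$ to $(g_i^{S_0})_{i\in I}$ is a triangular change with unit diagonal. Thus $x$ is a witness, and no unit has strictly opposite signs at $x$ and $u$.

We now use the $\varepsilon$-net theorem [17]. For a class with growth function $\Pi$, a sample of size $M$ misses some member of measure at least $\varepsilon$ with probability at most $2\Pi(2M)2^{-\varepsilon M/2}$. The wedges $\{w:w\cdot v>0>w\cdot v'\}$ have $\Pi(2M)\le(2eM/n)^{2n}$. For unit vectors with $|v-v'|>R$, the wedge has measure at least $R/(2\pi)$. So, except with probability $e^{-nT}$, the probes of every layer separate all such pairs. ∎

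**Counting witnesses.** Fix a type $(\Phi,I)$. For a unit $i$ in layer $l$, let $\zeta_i(x)=w_i\cdot\hat h^{l-1}(x)$. For any open set $O$, which may depend on the weights, the number of witnesses of this type in $O$ is at most
$$\liminf_{\varepsilon\to0}\int_{\Phi\cap O}\mathbf 1\{h^U(x)\neq0\}\,|\det D\zeta_I(x)|\prod_{i\in I}\frac{\mathbf 1\{-\varepsilon<\zeta_i(x)<0\}}{\varepsilon}\,dx.$$
Indeed, near a witness the integrand is supported where the pattern is $S_0$. By the inverse function theorem, it integrates to one there for small $\varepsilon$.

We factor the determinant by layers. Let $I$ have $m_l$ units in layer $l$ and $k_l$ units in later layers. Let $V_0$ be the image of the tangent space of $\Phi$ under the derivative of $x\mapsto\hat x$. This derivative does not increase volume, since $|x|\ge1$.

Given $V_{l-1}\perp\hat h^{l-1}(x)$, let $V'$ be its subspace annihilated by the rows of $I$ in layer $l$. Let $z=(G^l\hat h^{l-1}(x))_+$, and let $K$ be the size of its support. Let $P$ project onto the vectors with that support that are orthogonal to $z$. The normalized layer has derivative $PG^l/|z|$. Set $V_l=PG^lV'$ and
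$$Z_l=(2\sqrt n)^{-m_l}\operatorname{vol}_{m_l}\!\big(w_i|_{V_{l-1}}:i\in I\text{ in layer }l\big)\cdot\frac{\operatorname{vol}_{k_l}(PG^l|_{V'})}{|z|^{k_l}}.$$
The last factor is zero if $z=0$, and it is omitted for $l=U+1$. Once some $Z_l$ vanishes, we set the later ones to zero. Block triangular elimination gives $|\det D\zeta_I|\le(2\sqrt n)^{|I|}\prod_lZ_l$.

Let $Q=Q_{x,\varepsilon}$ generate the layers in order, drawing $\zeta_i(x)$ uniformly from $(-\varepsilon,0)$ for $i\in I$ and leaving all other Gaussian coordinates unchanged. If $x$ dies, a fixed direction replaces $\hat h^l(x)$. A Gaussian density of unit variance is at most one, so Fatou's lemma gives
$$\mathbb E\,\#\{\text{witnesses of type }(\Phi,I)\text{ in }O\}\le\operatorname{vol}(\Phi)(2\sqrt n)^{|I|}\sup_{x\in\Phi,\ \varepsilon\le1}\mathbb E_Q\Big[\mathbf 1\{x\in O\}\prod_lZ_l\Big].\tag{4}$$
The same derivation applies when the rows have shifted means.

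**Lemma 4.** *Condition on the layers before $l$. Write $k=k_l$, and let $n'$ be the number of real rows of layer $l$ outside $I$.*

*(a) We have $\mathbb E_QZ_l\le1$. If an event $A$ depends only on $\hat z$, then $\mathbb E_Q[Z_l\mathbf 1_A]$ is at most the probability of $A$ when $z=g_+$ with $g\in\mathbb R^{n'}$.*

*(b) If $k\le n/16$, then $\mathbb E_Q[Z_l^2\mathbf 1\{K\ge n/4\}]\le e^{8k^2/n}$.*

*(c) Shift every real row by $av$, where $0\le a\le1$, $|v|=1$ and $\kappa=v\cdot\hat h^{l-1}(x)\ge0$. Then $\mathbb E_QZ_l\le e^{a^2/2}$. If also $n'\ge n/2$, then $\mathbb E_QZ_l\le e^{a^2/2-ca\kappa k}$.*

*Proof.* By Hadamard's inequality, the first volume in $Z_l$ has mean at most $(\sqrt n+1)^{m_l}$. Without a shift, its second moment is at most $n^{m_l}$. Condition on the rows of $I$. It remains to treat the last factor, and we may assume $k\ge1$.

That factor vanishes if $K\le k$. Otherwise, given $z$ and without a shift, $PG^l|_{V'}$ is a $(K-1)\times k$ standard Gaussian matrix. Its expected volume is
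$$\gamma_K=\prod_{j=1}^k\mathbb E\chi_{K-j}=\frac{2^{k/2}\Gamma(K/2)}{\Gamma((K-k)/2)}=\frac1{\mathbb E\chi_K^{-k}}.$$
Given $\hat z$, the norm $|z|$ has law $\chi_K$. This proves (a). The corresponding second moment is $\prod_{j=1}^k(K-j)/(K-2j)$, which proves (b).

For (c), the shift adds a rank-one matrix of norm $\lambda\le a|P\mathbf 1|\le a\sqrt{K-1}$. Rotate it into the first column. The expected volume is then multiplied by $\mathbb E|g+\lambda e_1|/\mathbb E|g|$, where $g\in\mathbb R^p$ and $p=K-1$.

The variable $|g+\lambda e_1|$ has law $\chi_{p+2j}$, with $j$ Poisson of mean $\lambda^2/2$. Moreover,
$$\frac{\mathbb E\chi_{p+2j}}{\mathbb E\chi_p}=\prod_{i=0}^{j-1}\Big(1+\frac1{p+2i}\Big)\le1+\frac jp.$$
The multiplier is therefore at most $1+a^2/2$.

Next let $\alpha=a\kappa$. For $g\in\mathbb R^{n'}$ with $K$ positive entries, set $\psi(g)=\mathbf 1\{K>k\}\gamma_K|g_+|^{-k}$. We must bound
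$$\mathbb E\psi(g+\alpha\mathbf 1)=\mathbb E\big[\psi(g)e^{\alpha\sum_ig_i-n'\alpha^2/2}\big].$$
On $\{K>k\}$, weighting by $\psi$ changes only the law of $|g_+|$, from $\chi_K$ to $\chi_{K-k}$. This amounts to multiplying $g_+$ by $\sqrt{1-\beta_K}\le1-\beta_K/2$, where $\beta_K\sim\operatorname{Beta}(\frac k2,\frac{K-k}2)$ is independent given $K$.

The variable $\beta_K$ stochastically dominates $\beta=\beta_n$, which we take independent of $g$. Hence
$$\mathbb E\psi(g+\alpha\mathbf 1)\le\mathbb E\,e^{\alpha\sum_ig_i-n'\alpha^2/2-\frac{\alpha\beta}2\|g_+\|_1}=\mathbb E\,e^{-\frac{\alpha\beta}2\|(g+\alpha\mathbf 1)_+\|_1}\le\Big(\mathbb E\,e^{-\frac\beta2\|g_+\|_1}\Big)^{\alpha}.$$
The last step uses monotonicity and Jensen's inequality. The result is at most one.

Suppose that $n'\ge n/2$, and write $\beta=\chi_k^2/\chi_n^2$ with nested sums of squares. Outside an event of probability $e^{-2k}+2e^{-cn}$, we have $\chi_k^2\ge e^{-5}k$, $\chi_n^2\le4n$ and $\|g_+\|_1\ge n/10$. The last expectation is thus at most $\min\{1-c,4e^{-ck}\}\le e^{-c'k}$. ∎

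**Lemma 5.** *The expected number of witnesses is at most $T^{C\nu}$. For $8\le t\le U$ and $1\le k<n$, the probability that some witness has at least $k$ vanishing units after layer $t$ is at most $T^{C\nu}e^{-ck^2t/n}$.*

*Proof.* The first claim follows from (3), (4) and Lemma 4(a).

For the second, let $\Xi$ count the witnesses in question. Let $\tilde{\mathbb P}$ shift every real row of every even layer $l\le t$ by $a\mathbf 1/\sqrt n$. Here $a=c_0k/n$, with $c_0$ a small absolute constant.

Group the first $t$ layers into consecutive odd–even pairs. Since $|I|<n$, at most one pair contains a layer with $n'<n/2$. In any other pair, the even layer has $\kappa=\|\hat z\|_1/\sqrt n$, where $z$ comes from the odd layer. By Lemma 4(a), the event $\kappa<1/20$ has weight at most $e^{-cn}$. By Lemma 4(c), and because $k_l\ge k$, the pair contributes at most
$$e^{a^2/2}\big(e^{-cak}+e^{-cn}\big)\le e^{a^2/2-cak/2}.$$
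The remaining pair contributes at most $e^{a^2/2}$. Thus $\tilde{\mathbb E}\,\Xi\le T^{C\nu}e^{(a^2-c'ak)t}$. By Cauchy–Schwarz,
$$\mathbb P(\Xi\ge1)^2\le\tilde{\mathbb E}\,\Xi\cdot\mathbb E\Big[\frac{d\mathbb P}{d\tilde{\mathbb P}}\Big]\le T^{C\nu}e^{(a^2+na^2-c'ak)t}.$$
For small $c_0$, the exponent is at most $-ck^2t/n$. ∎

**Lemma 6.** *Let two nonzero vectors have angle $\theta\le\pi/2$. Let $\theta'$ be their angle after one layer, with $\theta'=0$ if either dies. Then $\mathbb E\sqrt{\theta'}\le(1-c/n)\sqrt\theta$.*

*Proof.* The two active sets are nonempty and disjoint with probability at most $n^2\theta^2(3/4)^{n-2}$. This event contributes $o(1/n)\sqrt\theta$.

If the active sets intersect, the whole arc between the two directions stays alive. Then $\theta'$ is at most the length $\Lambda$ of its normalized image. This length is the integral along the arc of $Z_l$, taken with $m_l=0$ and $k_l=1$.

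Shift the rows by $av$, where $v$ is the midpoint of the arc. Lemma 4(c) gives $\tilde{\mathbb E}\Lambda\le\theta e^{a^2/2-ca}$. By Cauchy–Schwarz, $(\mathbb E\sqrt\Lambda)^2\le\theta e^{a^2/2+na^2-ca}$. Take $a=c_0/n$ with $c_0$ small. ∎

## C Tracking One Input

Let $T\le n$ be large, let $s\ge\log T$, and set $\mu=\lceil2s\rceil$. Let $\tau$ be a positive integer with $\sigma=\mu^2\tau\le T$. A *block* consists of $\sigma$ layers followed by $\mu$ windows of $\tau$ layers each. Its length is at most $2\sigma$.

**Lemma 7.** *The weights of a block determine a finite set $N$ of unit vectors with the following properties.*

*(a) Under the Gaussian law, $\mathbb E|N|\le\exp(Cs^5n/\sigma)$.*

*(b) Under any admissible law, a fixed nonzero input ends the block alive, with direction within $e^{-s}$ of $N$, except with probability $C\sigma^2e^{-cn/\sigma}$.*

*Proof.* Let $N_0$ contain the direction of $h^\sigma(e_1)$, if this vector is nonzero. Given $N_{j-1}$, take for each $v\in N_{j-1}$ its pattern matrix $J$ over window $j$, and an $e^{-5s}$-net of $J\,B(0,1)$ from Lemma 2. Let $N_j$ collect the directions of the nonzero net points, and set $N=N_\mu$. Applying Lemma 2 conditionally in each window proves (a).

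For (b), we work on the events of Lemma 1 for the functions listed below.

*Approaching the reference.* In the first $\sigma$ layers, let $u$ and $v$ be the current directions of the input and of $e_1$, and let $d_l$ be their distance after layer $l$. Use the functions
$$(w\cdot u)_+^2,\qquad(w\cdot v)_+^2,\qquad\frac{((w\cdot u)_+-(w\cdot v)_+)^2}{|u-v|^2},$$
with deviations $\Delta_l,\Delta_l',\Delta_l''$. If $u=v$, the two directions agree from then on. Otherwise (1) and (2) give
$$d_l^2\le d_{l-1}^2\,\frac{1-cd_{l-1}+\Delta_l''}{\sqrt{(1+\Delta_l)(1+\Delta_l')}}.$$
Take logarithms, and use $x-x^2\le\log(1+x)$ for $|x|\le1/2$. For every $j<\sigma$ we obtain
$$d_\sigma^2\le d_j^2\exp\Big(3\eta-c\sum_{l=j}^{\sigma-1}d_l\Big).$$
If some $d_j$ is at most $4\log\sigma/(c\sigma)$, apply this from that $j$. Otherwise apply it from $j=0$. In both cases $d_\sigma\le\theta_0:=C\log\sigma/\sigma$. Note that $\theta_0\tau\le C/s$.

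*Halving the error.* Suppose that, at the start of window $j$, the direction $u_0$ of the input is within $\theta=2^{1-j}\theta_0$ of some $v_0\in N_{j-1}$. Let $u_l,v_l$ be their unnormalized images inside the window. Let $J^l$ be the pattern matrix of $v_0$, and set $e_l=u_l-J^lu_0$.

Dropping the index $l$, the coordinates of $e_{l+1}$ are $\sqrt{2/n}\,\phi(w_i)$, where
$$\phi(w)=\mathbf 1\{w\cdot v>0\}\,w\cdot e+r(w),\qquad r(w)=(w\cdot u)_+-\mathbf 1\{w\cdot v>0\}\,w\cdot u.$$
The term $r(w)$ vanishes unless $w$ separates $u$ from $v$, and $|r(w)|\le|w\cdot(u-v)|$.

We prove by induction that $|u_l|^2$ and $|v_l|^2$ are within $\eta$ of one, that $|u_l-v_l|^2\le2\theta^2$, and that $|e_l|^2\le2\eta\theta^2$. Use the functions
$$(w\cdot u)_+^2,\qquad(w\cdot v)_+^2,\qquad\theta^{-2}((w\cdot u)_+-(w\cdot v)_+)^2,\qquad\theta^{-2}\phi(w)^2.$$
The first three give the claims on $u_l$ and $v_l$, by (1).

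The separation event has probability at most $C\theta$, and it depends only on the polar angle of $g$ in the plane of $u$ and $v$. Hence $\mathbb E[(g\cdot a)^2;\text{separation}]\le C\theta|a|^2$ for every $a$. With sign symmetry, this gives $2\mathbb E\phi(g)^2\le|e|^2+C\theta^3$. Therefore
$$|e_l|^2\le(C\theta\tau+\eta)\theta^2\le2\eta\theta^2,$$
which closes the induction.

Some net point is within $e^{-5s}\le\theta/100$ of $J^\tau u_0$, and so within $0.11\,\theta$ of $u_\tau$. Its direction is within $\theta/2$ of $\hat u_\tau$. After $\mu$ windows, the distance is at most $2^{-\mu}\theta_0\le e^{-s}$. ∎

## D Proof of Theorem 1

We first extend Lemma 7 from one input to a ball. Let $N(l)$ be the set given by the block that ends at layer $l$.

**Lemma 8.** *Suppose that $s^2\sigma\le t\le T/2$ and $e^{-s}\le R\le T^{-100}$. Fix a unit vector $y$. Except with probability $e^{-cnt/\sigma^2}$, every input in $B(y,R^3)$ that is alive at layer $2t$ has direction within $2R$ of $N(l)$ at some layer $l\in(t,2t]$.*

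*Proof.* Use witnesses with horizon $2t$. Set $q=n/\sigma\ge s^2\nu$ and $k=\lfloor c_0q\rfloor$, where $c_0$ is a small constant. By Lemma 5, except with probability $T^{C\nu}e^{-cnt/\sigma^2}$, every witness has fewer than $k$ vanishing units after layer $t$.

Fix a type with fewer than $k$ such units. Choose at least $t/(4\sigma)$ disjoint blocks in $(t,2t]$. On each block, the law $Q$ is admissible. Say that the block *fails* if $x$ is alive at its last layer $l$, with direction farther than $R$ from $N(l)$.

Condition on the layers before a block. By Lemma 4(a), the event that $K<n/4$ in some layer of the block has weight at most $2\sigma e^{-n/16}$. On its complement, use Cauchy–Schwarz with Lemmas 4(b) and 7(b). This gives
$$\mathbb E_Q\Big[\mathbf 1\{\text{fail}\}\prod_{l\text{ in block}}Z_l\Big]\le\big(C\sigma^2e^{-cq}\big)^{1/2}e^{8k^2\sigma/n}+2\sigma e^{-n/16}\le e^{-c'q}.$$
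The last inequality holds because $k^2\sigma/n\le c_0^2q$ and $q\ge s^2\ge\log^2T$.

Let $O$ be the open set of inputs for which all blocks fail. By (3) and (4), the expected number of witnesses of these types in $O$ is at most $T^{C\nu}e^{-cqt/\sigma}$. Since $qt/\sigma=nt/\sigma^2\ge s^4\nu$, the factors $T^{C\nu}$ are absorbed. Lemma 3 transfers the conclusion from the witnesses to the ball, at the cost of another distance $R$. ∎

*Proof of Theorem 1.* Set
$$j_*=\lceil\log_2\log T\rceil,\qquad t=\Big\lfloor\frac T{2j_*}\Big\rfloor,\qquad r_j=T^{-900\cdot4^{j_*-j}},\qquad s=\log\frac1{r_0}\le3600\log^3T.$$
For large $T$ we have $t\ge s^{14}$. Define
$$H_0=2ns,\qquad H_{j+1}=s^7\sqrt{H_jn/t}.$$
This sequence decreases toward $H_\infty=s^{14}n/t$, and $\log(H_j/H_\infty)$ halves at each step. Since $H_0/H_\infty\le T$, we have $H_{j_*}\le eH_\infty\le\nu\log^{43}T$.

We now define centers of levels $0,\dots,j_*$. The centers of level $0$ form an $r_0$-net of the sphere at layer $0$, of size at most $e^{H_0}$.

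Let $\sigma_j$ be the largest multiple of $\mu^2$ not exceeding $s^{-1}\sqrt{nt/H_j}$. The bounds $H_\infty\le H_j\le H_0$ give $\mu^2\le\sigma_j\le t/s^2$. The centers of level $j+1$ at layer $l\le T$ are the points of $N(l)$, built with parameter $\sigma_j$.

By Lemma 7(a), their expected total number is at most
$$T\exp\big(Cs^6\sqrt{H_jn/t}\big)\le e^{H_{j+1}/2}.$$
So there are at most $e^{H_{j+1}}$ of them, except with probability $e^{-H_{j+1}/2}$.

The centers at a layer are independent of all later layers. Apply Lemma 8 conditionally to each center of level $j$, with $R=r_{j+1}/2$, and note that $r_j\le R^3$. Each application fails with probability at most $e^{-cs^2H_j}$. A union bound over the layers, and over at most $e^{H_j}$ centers at each, costs at most $e^{-H_j}$.

Outside these events, take any unit input that is alive at layer $T$. By induction on $j$, its direction is within $r_j$ of a center of level $j$ at some layer $l\le2tj$. In particular, it comes within $T^{-900}$ of one of at most $e^{H_{j_*}}$ centers by layer $T$.

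For each such center at a layer $l<T$, apply Lemmas 3 and 5 with $R=T^{-300}$ and horizon $T-l$. The directions of the witnesses at layer $T$, together with the centers already at that layer, form a $T^{-300}$-net of $X_T$. Each center contributes at most $T^{C\nu}$ points in conditional expectation. Markov's inequality then gives the stated size. The failure probabilities sum to less than $\exp(-\nu\log^2T)$. ∎

## E Proof of Theorem 2

*Upper bound.* Fix a unit vector $x_0$, and set
$$T=n,\qquad R=n^{-100},\qquad t=\lceil n\log^{45}n\rceil,\qquad L_*=n+2t.$$
The input $x_0$ is alive at layer $L_*$, except with probability $L_*2^{-n}$. Let $y_*=\hat h^{L_*}(x_0)$.

By Theorem 1, $X_n$ is covered by $\exp(\log^{44}n)$ balls of radius $R^3$. Condition on the first $n$ layers. For each ball, consider its witnesses over the next $2t$ layers.

By Lemma 5 with $k=1$, no witness has a vanishing unit after layer $n+t$, except with probability $n^Ce^{-ct/n}$. For a type without such units, the last $t$ layers are standard Gaussian under $Q$, and their factors satisfy $Z_l\le1$. Outputs of a layer have angle at most $\pi/2$, so Lemma 6 applies to $x$ and $x_0$ over these layers.

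By (3), (4) and Markov's inequality, the expected number of such witnesses that end farther than $R$ from $y_*$ is at most $n^CR^{-1/2}e^{-ct/n}$. Lemma 3 and a union bound over the balls now give
$$X_{L_*}\subseteq B(y_*,2R)$$
with probability at least $1-C/n$.

The ball $B(y_*,2R)$ lies in the cone spanned by $n$ vectors, each at angle at most $4nR$ from $y_*$. A Gaussian row separates two vectors at angle $\theta$ with probability $\theta/\pi$. By Lemma 6, the probability that any later unit separates the image of $y_*$ from the image of one of these vectors is at most
$$n^2\sum_{l\ge0}(1-c/n)^l\sqrt{4nR}\le 1/n.$$
Otherwise, almost surely, all of these vectors have the pattern of $y_*$ in every later layer. By induction on the layers, the network is linear on their cone and every unit is stable there. The cone contains the image of $h^{L_*}$, so the collapse depth is at most $L_*$.

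*Lower bound.* Take unit inputs at distance $\theta=1/n$, and let $u,v$ be their current images. Set $\sigma=\lfloor n/\log^2n\rfloor$. Over $2\sigma$ layers, apply Lemma 1 to
$$(w\cdot u)_+^2,\qquad(w\cdot v)_+^2,\qquad\frac{((w\cdot u)_+-(w\cdot v)_+)^2}{\theta^2},\qquad\frac{(w\cdot u)_+^2-(w\cdot v)_+^2}{\theta}.$$
By induction and (1), both squared norms stay within $\eta$ of one, and
$$\big||u-v|^2-\theta^2\big|\le(\eta+C\theta\sigma)\theta^2\le2\eta\theta^2,\qquad\big||u|^2-|v|^2\big|\le\eta\theta.$$
By (2), the angle stays at least $\theta/2$. The probability that this holds while no unit in layers $\sigma+1,\dots,2\sigma$ separates the two inputs is at most $(1-\theta/(2\pi))^{n\sigma}\le e^{-\sigma/7}$. So the collapse depth exceeds $\sigma$ with probability at least $1-C/n$. ∎

## F Proof of Theorem 3

The last lemma is a quantitative form of local stability.

**Lemma 9.** *Let $T\le n$ be large, let $\sigma=\lfloor T/\log^{45}T\rfloor$, and fix a unit vector $y$. Except with probability $CT^2e^{-cn/\sigma}$, the following holds for all $l\le\sigma$: we have $|h^l(y)|\ge1/2$, and every pattern occurring in $B(y,T^{-300})$ has $\|J^l\|\le T^5$.*

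*Proof.* Lemma 1 gives the bound on $|h^l(y)|$. We also have $\|W^l\|\le4$ for all $l\le\sigma$, except with probability $\sigma e^{-cn}$.

Set $p=\lceil n/\sigma\rceil$. Call a unit *marginal* if $|\zeta_i(y)|\le T^{-5}$. The probability of having at least $p$ marginal units is at most $(en\sigma T^{-5}/p)^p\le e^{-p}$. As before, a fixed direction is used if $y$ dies.

Fix a set of at most $2p$ units, reverse their states in the pattern of $y$, and let $J^l$ be the resulting matrices. By sign symmetry, each layer multiplies $|J^lu|^2$, for fixed $u$, by an independent copy of $\xi=\frac2n\chi_K^2$ with $K\sim\operatorname{Bin}(n,1/2)$. Since $\mathbb E\chi_K^{2p}\le(K+p)^p$ for fixed $K$,
$$\mathbb E\xi^p\le\mathbb E\exp\big(p(2K/n-1)+2p^2/n\big)\le e^{3p^2/n}.$$
For an independent Gaussian vector $g$, we have $\mathbb E_g|J^lg|^{2p}\ge(p/e)^p\|J^l\|^{2p}$ and $\mathbb E|g|^{2p}\le(2n)^p$. Therefore
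$$\mathbb E\|J^l\|^{2p}\le(2en/p)^pe^{3p^2\sigma/n}\le(2e^7\sigma)^p.$$
There are at most $T^{4p}$ choices of the reversed set. By Markov's inequality, all these matrices have norm at most $T^5$, except with probability $e^{-p}$.

It remains to show that every pattern in the ball differs from that of $y$ in at most $2p$ units. Suppose that this holds through layer $l-1$. Then $h^0,\dots,h^{l-1}$ are $T^5$-Lipschitz on the ball. In each layer up to $l$, the vector of pre-activations thus moves by at most $4T^{-295}$.

To change its state, a unit that is not marginal must move by at least $T^{-5}/\sqrt{2n}$. At any one input, at most $32nT^{-580}$ such units change per layer, and hence fewer than $p$ in total. Adding the marginal units closes the induction. ∎

*Proof of Theorem 3.* The lower bound holds because $h^L(0)=0$.

*Depths up to $L_*$.* Divide the layers into windows. The first window has a large constant length $T_0$. With probability $1-Ce^{-cn}$, its pattern matrices have norm at most $4^{T_0}$, and $|h^l(x_0)|\ge1/2$ throughout it.

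A later window starts after some layer $\ell$. With $T=\min\{\ell,n\}$, we give it length $\sigma=\lfloor T/\log^{45}T\rfloor$. Theorem 1, applied to the $T$ layers ending at $\ell$, covers $X_\ell$ by $\exp(\nu\log^{44}T)$ balls. Apply Lemma 9 conditionally to their centers and to $\hat h^\ell(x_0)$.

Since $n/\sigma\ge\nu\log^{45}T$, the total failure probability for this window is at most $2\exp(-\nu\log^2T)\le2\exp(-\log^2n)$. There are at most $n^2$ windows before $L_*$.

Outside these events, each later window multiplies the norm of any occurring pattern matrix by at most $T^5$. It divides $|h^l(x_0)|$ by at most two. The same holds for every initial part of the window. For $L\le L_*$, at most $C\log^{90}(2\min\{L,n\})$ windows start before $L$. Multiplying these factors proves the upper bound for such $L$.

*Depths beyond $L_*$.* On the event of Appendix E, we have $h^L=A\,h^{L_*}$, where the matrix $A$ agrees with layers $L_*+1,\dots,L$ on $B(y_*,2R)$. For every unit vector $v$, both vectors $A(y_*\pm Rv)$ are outputs of a ReLU layer, so they are nonnegative.

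It follows that $R|(Av)_i|\le(Ay_*)_i$ for every $i$, and hence $\|A\|\le|Ay_*|/R$. Therefore
$$\operatorname{Lip}(h^L)\le n^{100}\,\frac{\operatorname{Lip}(h^{L_*})}{|h^{L_*}(x_0)|}\,|h^L(x_0)|.$$
Together with the bound at depth $L_*$, this proves the theorem for all $L>L_*$. ∎
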